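\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\gR}{\geq^{R}}
\newcommand{\STAB}{\mathrm{STAB}}

\title{\textbf{On the sharpness of generalized stochastic dominance with many instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a binary instrument rules out some switches between treatments, the sharp implications for treatment probabilities are a form of stochastic dominance with respect to a binary relation \citep{Miranda}. I ask for which relations these inequalities stay sharp when the instrument has an arbitrary finite, partially ordered support and the same switches are ruled out whenever it increases. For irreflexive relations on finitely many treatments there are exactly three cases. (i) The inequalities are sharp on every support if and only if the matrix of allowed switches can be arranged as a monotone band. (ii) For a larger class, described by two intervals per treatment, sharpness is restored by explicit inequalities along chains of instrument values. (iii) For every other relation, no test that examines a bounded number of instrument values at a time is sharp on all supports, and deciding whether the model is falsified is NP-hard. Among asymmetric relations, the first two classes are the semiorders and the interval orders. With an outcome and an exclusion restriction, pairwise testing is sharp for all scalar instruments if and only if the allowed switches form a partial order.
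\end{abstract}

\section{Introduction}

Suppose that a discrete treatment is generated by a randomly assigned instrument,
\begin{equation}
X_i=X_i(Z_i),
\end{equation}
and that the values of the instrument are partially ordered. They could be the levels of one subsidy, or combinations of several. Let $R$ be a set of ordered pairs of treatments, and assume that raising the instrument never produces a switch in $R$:
\begin{equation}\label{eq:model}
z\leq z'\quad\Longrightarrow\quad \big(X_i(z),X_i(z')\big)\notin R\quad\text{a.s.}
\end{equation}

For a binary instrument, \citet{Miranda} shows that the sharp implications of \eqref{eq:model} for treatment probabilities generalize first-order stochastic dominance (FOSD). He also derives \eqref{eq:model} from \emph{submonotonicity}, the assumption that the instrument reverses no preference against $R$. The relation need be neither complete nor transitive. His extension to many instruments concerns the exclusion restriction, and leaves this part of the analysis in the binary case.

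With more instrument values, the obvious procedure is to check generalized FOSD for every pair $z<z'$. This paper asks for which relations that procedure is sharp, and what must replace it when it is not.

The procedure can fail in simple cases. Suppose that a subsidy can only move units up a ladder of programs $1,2,3$, and that nothing is assumed about a fourth option $d$. At subsidy level $j=1,2,3$, let half of the population take program $j$ and the other half take $d$. Any two levels can be rationalized: those in the program leave for $d$, and those in $d$ enter the other program. If the shares are observed in the reverse order, with program $3$ taken at the lowest subsidy and program $1$ at the highest, the same argument still rationalizes any two levels. But now no unit can appear in two programs, so three disjoint groups would each contain half of the population.

\medskip
\textbf{The classification:} Theorem \ref{thm:main} answers the question for every irreflexive relation on a finite set of treatments, when sharpness is required on all finite partially ordered supports. Generalized FOSD is sharp exactly for \emph{banded} relations. For these, the model is observationally equivalent to an ordered threshold model with one unobservable. The example above belongs to the larger class of \emph{aligned} relations. For these it suffices to add inequalities of the kind just used, and the model is characterized by a linear system of polynomial size. For every relation that is not aligned, the rationalizable treatment probabilities can reproduce the stable set polytope of any graph. Sharp falsification is then NP-hard, and it cannot be carried out a bounded number of instrument values at a time.

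For asymmetric relations, the banded and aligned classes are the semiorders and the interval orders of choice theory. The failures of sharpness then occur already with one three-valued instrument. Theorem \ref{thm:sub} proves this and gives the corresponding classification for submonotonicity itself. Proposition \ref{prop:excl} adds an outcome and an exclusion restriction.

\medskip
\textbf{Other related work:} The two-marginal problem goes back to \citet{Strassen} and \citet{Artstein}; \citet{Leskela} studies it for general relations. When the allowed switches form a partial order, \citet{KKO} show that pairwise dominance suffices on totally ordered supports. \citet{FM} study partially ordered supports, again for partial orders. They prove that pairwise dominance always suffices if the Hasse diagram of the treatments is a path, and they give counterexamples for other orders, including examples with two-point distributions like those used below. They also obtain results for individual supports, which I do not attempt. I drop transitivity, and I determine what happens after pairwise dominance fails.

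In econometrics, the closest result is due to \citet{KP}. They derive inequalities from the independent sets of a graph and prove sharpness under a regularity condition. Corollary \ref{cor:KP} identifies exactly the relations in \eqref{eq:model} for which their inequalities are sharp on every support. The threshold representation for banded relations is in the spirit of \citet{V02,V06}.

The combinatorial tools come from the study of graph homomorphisms. A banded relation is one whose digraph of allowed switches has a Min-Max ordering. \citet{GHKR} prove that, for arbitrary input digraphs, minimum cost homomorphism to a reflexive digraph is polynomial if there is such an ordering and NP-hard otherwise. The aligned class has no counterpart in that dichotomy. It appears because the order on instrument values is transitive, which also means that hardness does not follow from their theorem. My links between pairs of treatments follow the invertible pairs of \citet{HR}, and the distinction between soft and other links is borrowed from \citet{KZ}. The two orders in Lemma \ref{lem:orders} are a strong ordering in the sense of \citet{SBS}.

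Section \ref{sec:setup} sets up the model and Section \ref{sec:main} states the classification. Section \ref{sec:sub} turns to preferences, Section \ref{sec:excl} to outcomes, and Section \ref{sec:concl} concludes. Proofs are in Appendix \ref{app:proofs} and examples are in Appendix \ref{app:examples}.

\section{Response type restrictions: Notation and framework}\label{sec:setup}

\subsection{The model with partially ordered instruments}

The set of treatments $\X$ is finite. A \emph{design} is a finite partially ordered set $(\Z,\leq)$ of $K$ instrument values, each of which has positive probability. The leading case is the support of a vector of instruments with the coordinatewise order. The support need not be a product set. Every design is of this form, as one sees by representing $z$ by the binary vector $(\mathbf{1}\{z'\leq z\})_{z'\in\Z}$.

Throughout, $R\subset\X\times\X$ is irreflexive, so a unit may always keep its treatment. I write $x\gR y$ if $(x,y)\in R$, and $x\to y$ otherwise. When $x\to y$, the switch is \emph{allowed}, $y$ is a \emph{destination} of $x$, and $x$ is an \emph{origin} of $y$. The \emph{components} of $\X$ are those of the undirected graph that joins $x$ and $y$ whenever $x\to y$ or $y\to x$.

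An instrument-response type is a map $t:\Z\to\X$. It is \emph{admissible} if $t(z)\to t(z')$ whenever $z\leq z'$.

\begin{assumption}\label{as:model}
The type $(X_i(z))_{z\in\Z}$ is independent of $Z_i$ and is almost surely admissible.
\end{assumption}

A \emph{first stage} is a family $P=(P_z)_{z\in\Z}$ of distributions on $\X$, interpreted as $P_z(S)=\mathbb{P}[X_i\in S\mid Z_i=z]$.

\begin{definition}
A first stage $P$ is rationalizable if some distribution over admissible types gives $t(z)$ the distribution $P_z$ for every $z$. A family of inequalities is sharp on a design if the first stages that satisfy it are exactly the rationalizable ones.
\end{definition}

\subsection{Two families of inequalities}

Following \citet{Miranda}, let $L_R(S)=\{y: x\gR y\text{ for all }x\in S\}$ be the common lower contour of $S\subset\X$. His inequalities, applied to each comparable pair, are the \emph{generalized FOSD inequalities}
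\begin{equation}\label{eq:fosd}
P_z(S)\leq P_{z'}\big(L_R(S)^C\big)\qquad\text{for all } z<z'\text{ and } S\subset\X.
\end{equation}
They are the case $m=2$ of the \emph{chain inequalities}
\begin{equation}\label{eq:chain}
\sum_{j=1}^m P_{z_j}(S_j)\leq 1\qquad\text{whenever } z_1<\dots<z_m\text{ and } S_k\subset L_R(S_j)\text{ for all } j<k.
\end{equation}
Every rationalizable first stage satisfies \eqref{eq:chain}, because an admissible type has $t(z_j)\in S_j$ for at most one $j$.

\section{Sharp observable implications with many instruments}\label{sec:main}

\subsection{Banded and aligned relations}

\begin{definition}[Banded relation]
$R$ is banded if the treatments can be numbered $1,\dots,|\X|$ so that
\[
x\to y\iff f(x)\leq y\leq g(x)
\]
for some nondecreasing functions $f$ and $g$.
\end{definition}

Ordered monotonicity \citep{AI} is the case $f(x)=x$ and $g(x)=|\X|$.

\begin{definition}[Aligned relation]\label{def:aligned}
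$R$ is aligned if each treatment can be given two nonempty intervals $I_1(x)=[l_1(x),r_1(x)]$ and $I_2(x)=[l_2(x),r_2(x)]$ such that:
\begin{enumerate}
\item $x\to y$ if and only if $l_1(x)\leq r_1(y)$ and $l_2(y)\leq r_2(x)$.
\item For any $x$ and $y$, either $I_1(x)=I_1(y)$, or $I_2(x)=I_2(y)$, or the vectors $e(x)$ and $e(y)$ are comparable in the coordinatewise order, where $e=(l_1,r_1,l_2,r_2)$.
\end{enumerate}
\end{definition}

The first condition describes a model with two latent indices. As the instrument increases, one index can only rise and the other can only fall. A unit can take $x$ only while its indices lie in $I_1(x)\times I_2(x)$. The second condition allows both indices to be driven by a single unobservable.

A banded relation is aligned, with $I_1(x)=[f(x),x]$ and $I_2(x)=[x,g(x)]$. The example in the introduction is aligned, with $I_1(j)=[j,j]$, $I_1(d)=[1,3]$ and $I_2$ constant.

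\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $R$ be an irreflexive relation on a finite set $\X$.
\begin{enumerate}
\item If $R$ is banded, the generalized FOSD inequalities are sharp on every design.
\item If $R$ is aligned, the chain inequalities are sharp on every design. If $R$ is aligned but not banded, the generalized FOSD inequalities are not sharp on the design $z_1<z_2<z_3$.
\item If $R$ is not aligned, then:
\begin{enumerate}
\item For every $k$ there are a design $\Z\subset\mathbb{R}^3$ and a first stage $P$ that satisfies the chain inequalities but is not rationalizable. Moreover, for any $k$ instrument values, some rationalizable first stage agrees with $P$ at those values.
\item With $R$ fixed, and with a design and a rational first stage as input, deciding rationalizability is NP-hard.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. In part 1 the rationalization is explicit: $X_i(z)$ is the $U_i$-quantile of $P_z$, for a single uniform variable $U_i$. Part 2 rests on the next proposition, which also gives a compact way to implement the test. Replacing the endpoints of each family of intervals by their ranks, I regard $I_1(x)$ and $I_2(x)$ as intervals of integers in $\{1,\dots,M\}$, where $M=2|\X|$.

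\begin{proposition}\label{prop:LP}
Let $R$ be aligned. For any design and any first stage $P$, the following statements are equivalent:
\begin{enumerate}
\item $P$ is rationalizable.
\item $P$ satisfies the chain inequalities.
\item There are distributions $\nu^1_z,\nu^2_z$ on $\{1,\dots,M\}$ such that, in the usual stochastic order, $\nu^1_z$ is nondecreasing and $\nu^2_z$ is nonincreasing in $z$, and
\begin{equation}\label{eq:LP}
P_z\big(\{x: I_k(x)\subset A\}\big)\leq\nu^k_z(A)
\end{equation}
for every $z$, every interval $A\subset\{1,\dots,M\}$, and $k=1,2$.
\end{enumerate}
\end{proposition}

The third statement is a linear system with $2KM$ unknowns and $O(KM^2+K^2M)$ inequalities. The number of admissible types, in contrast, can be exponential in $K$.

Part 3 of the theorem follows from a stronger fact. A set of vertices of a graph $G=(V,E)$ is \emph{stable} if it contains no edge. Let $\STAB(G)\subset[0,1]^V$ be the convex hull of the indicator vectors of stable sets.

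\begin{proposition}\label{prop:stab}
Fix a relation $R$ that is not aligned. From any graph $G$ one can construct, in polynomial time, a design $\Z_G$ and an affine map $\xi\mapsto P^\xi$ from $[0,1]^V$ to first stages on $\Z_G$ such that
\[
P^\xi\text{ is rationalizable}\iff\xi\in\STAB(G).
\]
\end{proposition}

The idea is to offer two treatments at each instrument value. The choice at one value then constrains the choice at the next. If $R$ is not aligned, there is a sequence of such constraints that returns to the original two treatments with their roles exchanged. One copy of this sequence acts as an edge of $G$.

The zero probabilities in these constructions are not essential for the failure of sharpness. The rationalizable set is closed and convex and contains the uniform first stage, so each counterexample survives mixing with a small amount of the uniform one.

\medskip
\textbf{Comparison with \citet{KP}:} Call $A\subset\X\times\Z$ \emph{independent} if no admissible type realizes two of its points. The inequalities of \citet{KP} state that $\sum_{(x,z)\in A}P_z(\{x\})\leq 1$ for independent sets $A$. They include \eqref{eq:chain}, and they may also involve incomparable instrument values. This does not enlarge the class of relations with a sharp test on every design.

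\begin{corollary}\label{cor:KP}
The independent set inequalities are sharp on every design if and only if $R$ is aligned.
\end{corollary}

\section{Submonotonicity, semiorders and interval orders}\label{sec:sub}

The preference assumption of \citet{Miranda} extends to a design as follows.

\begin{assumption}[Submonotonicity]\label{as:sub}
Each unit has strict linear preferences $(\succ_i^z)_{z\in\Z}$ over $\X$, jointly independent of $Z_i$, and $X_i(z)$ is the best treatment under $\succ_i^z$. If $z\leq z'$, $x\gR y$ and $x\succ_i^z y$, then $x\succ_i^{z'}y$.
\end{assumption}

The last condition holds for all $z\leq z'$ once it holds for each one-step increase, and it implies Assumption \ref{as:model}. This is why admissibility is imposed on all comparable pairs, even though two allowed switches need not compose into an allowed switch.

An \emph{interval order} is a strict partial order with no four distinct elements whose only relations are $a\gR b$ and $c\gR d$. Equivalently, there are intervals $[l(x),r(x)]$ such that $x\gR y$ if and only if $l(x)>r(y)$ \citep{Fishburn}. A \emph{semiorder} is an interval order with no three-element chain that is unrelated to a fourth element. Equivalently, there is a function $u$ such that $x\gR y$ if and only if $u(x)>u(y)+1$ \citep{SS}. In the present setting, an interval order arises when the researcher knows a range for the incentive given to each treatment, and signs a comparison only if two ranges are disjoint. A semiorder arises when all ranges have the same width.

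\begin{theorem}\label{thm:sub}
Let $R$ be an irreflexive relation on a finite set $\X$.
\begin{enumerate}
\item The chain inequalities characterize the first stages consistent with Assumption \ref{as:sub} on every design if and only if $R$ is an interval order within each component.
\item The generalized FOSD inequalities do so if and only if $R$ is a semiorder within each component.
\item Suppose that $R$ is asymmetric, so that there is one component. Then $R$ is aligned if and only if it is an interval order, and banded if and only if it is a semiorder. If the condition in part 1 or 2 fails, the corresponding inequalities fail to be sharp on the design $z_1<z_2<z_3$, under either Assumption \ref{as:model} or Assumption \ref{as:sub}.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sub}. Some banded relations do not appear in part 2. If $a\gR b$ and $b\gR a$, submonotonicity fixes a unit's ranking of $a$ and $b$ throughout a connected design, including at incomparable instrument values. With many instruments, therefore, submonotonicity can have more observable content than the associated response type restriction.

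\section{Adding the exclusion restriction}\label{sec:excl}

Now let $Y_i=Y_i(X_i)$ be an outcome in a standard Borel space with at least two points. Assume that types are admissible and that $Z_i$ is independent of all potential treatments and outcomes jointly. The \emph{pairwise test} checks this model on every two-point subset of the design, with the inherited order. Each check is a finite linear system in which the share of units keeping treatment $x$ is bounded by the overlap $\Psi_x$ of two sub-densities \citep{KR,Miranda}.

\begin{proposition}\label{prop:excl}\leavevmode
\begin{enumerate}
\item The pairwise test is sharp on every totally ordered design if and only if $\to$ is a partial order.
\item If some switch between distinct treatments is allowed, the pairwise test is not sharp on the design $\{0,1\}^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:excl}. Sufficiency in part 1 is the gluing argument of \citet{KKO}; \citet{KP} treat the usual monotone model with multi-valued treatments and instruments. The proposition shows that this argument reaches every relation for which the conclusion is true.

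\section{Conclusion}\label{sec:concl}

When the same switches are ruled out at every increase of the instrument, generalized FOSD is sharp on all designs exactly for banded relations. The chain inequalities are sharp on all designs exactly for aligned relations, and falsifying any other relation is NP-hard. The classification ranges over all supports, including those that are not product sets. For relations that are not asymmetric, a restricted family of supports can admit further sharp cases, which I have not classified. Instruments that each carry their own relation are also outside the scope of the results.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section \ref{sec:main}}\label{app:main}

\subsubsection{Sufficiency of the inequalities}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Suppose that \eqref{eq:fosd} holds. For $u\in(0,1)$, let $t_u(z)=\min\{x:P_z(\{1,\dots,x\})\geq u\}$. If $U$ is uniform, $t_U(z)$ has distribution $P_z$. It remains to show that $t_u$ is admissible. Let $z<z'$, $x=t_u(z)$ and $y=t_u(z')$.

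If $y<f(x)$, take $S=\{x':x'\geq x\}$. Then $L_R(S)\supset\{y':y'\leq y\}$, so $P_z(S)>1-u$ and $P_{z'}(L_R(S))\geq u$. If $y>g(x)$, take $S=\{x':x'\leq x\}$. Then $L_R(S)\supset\{y':y'\geq y\}$, so $P_z(S)\geq u$ and $P_{z'}(L_R(S))>1-u$. Both cases contradict \eqref{eq:fosd}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LP}]
The implication $1\Rightarrow2$ was noted after \eqref{eq:chain}.

\medskip\noindent\underline{$2\Rightarrow3$:}
For integers $0\leq s<s'\leq M$, put $S(s,s')=\{x: s<l_1(x),\ r_1(x)\leq s'\}$. For $0\leq s\leq M$, define
\[
H_z(s)=\max\sum_{j=1}^m P_{z_j}\big(S(s_j,s_{j-1})\big),
\]
where the maximum is over $m\geq0$, $z\leq z_1\leq\dots\leq z_m$ and $s=s_0>s_1>\dots>s_m\geq0$.

If $j<k$, $x\in S(s_j,s_{j-1})$ and $y\in S(s_k,s_{k-1})$, then $r_1(y)\leq s_j<l_1(x)$, so $x\gR y$. In particular these sets are disjoint. After merging terms with the same instrument value, the sum is the left side of a chain inequality. Hence $H_z\leq1$.

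By construction, $H_z(0)=0$, and $H_z\geq H_{z'}$ when $z\leq z'$. Choosing $z_1=z$ in the maximum gives
\[
H_z(s')\geq P_z\big(S(s,s')\big)+H_z(s)\qquad\text{for } s<s'.
\]
These properties persist if $H_z(M)$ is raised to $1$. Then $H_z$ is the distribution function of the required $\nu^1_z$. To obtain $\nu^2_z$, apply the same argument to the reflected intervals $M+1-I_2(x)$ and reflect back.

\medskip\noindent\underline{$3\Rightarrow1$:}
Fix $z$ and $k$. For $S\subset\X$, split $\bigcup_{x\in S}I_k(x)$ into maximal intervals of integers. Each $I_k(x)$ with $x\in S$ lies in one of them, so summing \eqref{eq:LP} gives
\[
P_z(S)\leq\nu^k_z\Big(\bigcup_{x\in S}I_k(x)\Big).
\]
This is Hall's condition for the existence of a pair $(X,\theta^k)$ with marginals $P_z$ and $\nu_z^k$ and with $\theta^k\in I_k(X)$ \citep{Artstein}. Making $\theta^1$ and $\theta^2$ independent given $X$ yields a distribution of $(X,\theta^1,\theta^2)$ with marginals $P_z,\nu^1_z,\nu^2_z$ and with $(\theta^1,\theta^2)\in I_1(X)\times I_2(X)$. The set of such distributions is compact. Let $\pi_z$ maximize $\mathbb{E}[\theta^1\theta^2]$ over it.

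Suppose that the support of $\pi_z$ contains $(x,s_1,s_2)$ and $(y,s_1',s_2')$ with $s_1<s_1'$ and $s_2>s_2'$. By alignment, one of two cases applies.
\begin{itemize}
\item If $I_2(x)=I_2(y)$ or $e(x)\leq e(y)$, then $l_2(x)\leq l_2(y)\leq s_2'<s_2\leq r_2(x)\leq r_2(y)$. So $s_2$ and $s_2'$ can be exchanged between the two points.
\item If $I_1(x)=I_1(y)$ or $e(y)\leq e(x)$, then $l_1(y)\leq l_1(x)\leq s_1<s_1'\leq r_1(y)\leq r_1(x)$. So $s_1$ and $s_1'$ can be exchanged.
\end{itemize}
Making the exchange on a small mass $\varepsilon$ preserves the three marginals and raises the objective by $\varepsilon(s_1'-s_1)(s_2-s_2')>0$, a contradiction.

Thus $\theta^1$ and $\theta^2$ are comonotone under $\pi_z$. They have the distribution of $(Q_z^1(U),Q_z^2(U))$, where $Q^k_z$ is the quantile function of $\nu^k_z$ and $U$ is uniform. Use the same $U$ for all $z$, and draw $t(z)$ from the conditional distribution of $X$ under $\pi_z$ given $\theta^1=Q^1_z(U)$ and $\theta^2=Q^2_z(U)$. Then $t(z)$ has distribution $P_z$. For $z\leq z'$, almost surely,
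\[
l_1(t(z))\leq Q^1_z(U)\leq Q^1_{z'}(U)\leq r_1(t(z')),\qquad
l_2(t(z'))\leq Q^2_{z'}(U)\leq Q^2_z(U)\leq r_2(t(z)).
\]
Hence $t$ is admissible.
\end{proof}

\subsubsection{Two obstructions}

\begin{definition}
A bypass is a quadruple of treatments $(a,b,c,d)$ such that
\[
a\gR b,\quad b\gR c,\quad a\gR c,\qquad a\to d\to c,\qquad b\to d\to b.
\]
\end{definition}

\begin{lemma}\label{lem:bypass}
If $R$ has a bypass, some first stage on $z_1<z_2<z_3$ satisfies \eqref{eq:fosd} and violates \eqref{eq:chain}.
\end{lemma}

\begin{proof}
The four treatments are necessarily distinct. Let $P_{z_1},P_{z_2},P_{z_3}$ be uniform on $\{a,d\}$, $\{b,d\}$ and $\{c,d\}$. Any two of them are rationalized by letting half of the units switch into $d$ and the other half switch out of $d$, so \eqref{eq:fosd} holds. The chain inequality for $\{a\},\{b\},\{c\}$ has left side $3/2$.
\end{proof}

\begin{definition}
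A twisted path consists of a design whose Hasse diagram is a path $w_0,\dots,w_n$, ordered pairs $(a_j^0,a_j^1)$ of distinct treatments for $0\leq j\leq n$, and relations $C_1,\dots,C_n\in\{=,\leq,\geq\}$, such that:
\begin{enumerate}
\item $w_0$ and $w_n$ are minimal, and $(a_n^0,a_n^1)=(a_0^1,a_0^0)$.
\item For $u\in\{0,1\}^{n+1}$, the type $w_j\mapsto a_j^{u_j}$ is admissible if and only if $u_{j-1}\mathrel{C_j}u_j$ for all $j$.
\item At least one $C_j$ is not equality.
\end{enumerate}
\end{definition}

The main step of the classification is that there are no other obstructions.

\begin{proposition}\label{prop:structure}
If $R$ has no twisted path, it is aligned. If it also has no bypass, it is banded.
\end{proposition}

The proof uses three lemmas.

\begin{lemma}\label{lem:components}
If the restriction of $R$ to each component is banded (respectively, aligned), then so is $R$.
\end{lemma}

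\begin{proof}
In the banded case, concatenate the numberings. In the aligned case, translate all intervals of the $j$-th component by $jN$, with $N$ large. If $x$ is in an earlier component than $y$, then $e(x)\leq e(y)$. The second intervals rule out $x\to y$ and the first rule out $y\to x$, as required.
\end{proof}

An obstruction inside a component is an obstruction for $R$. Until the end of the proof of Proposition \ref{prop:structure}, I therefore assume that there is one component. Let $B$ be the bipartite graph with two copies $x^0,x^1$ of each treatment and an edge $x^0y^1$ whenever $x\to y$. It is connected, since it contains every edge $x^0x^1$.

Take two copies of each ordered pair of distinct treatments: a \emph{lower pair} $(a,a')^0$ and an \emph{upper pair} $(a,a')^1$. There is a \emph{link} between $(a,a')^0$ and $(b,b')^1$ if
\[
a\to b,\qquad a'\to b',\qquad\text{and at least one of } a\to b',\ a'\to b\text{ fails.}
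\]
The link is \emph{soft} if exactly one fails. Reversing both pairs preserves links. Two pairs are \emph{connected} if a sequence of links joins them.

A link has the following meaning. Offer $(a,a')$ at one instrument value and $(b,b')$ at a higher one, and code the first entry of each pair as $0$ and the second as $1$. Admissibility then imposes one of the relations $=,\leq,\geq$ on the two choices. It is an inequality exactly when the link is soft.

\begin{lemma}\label{lem:soft}
Every pair that has a link is connected to an endpoint of a soft link.
\end{lemma}

\begin{proof}
Use induction on the distance $\delta$ in $B$ between the two entries of the pair. The two sides of $B$ play symmetric roles, so consider a lower pair $(a,a')^0$. Since it has a link, $a$ and $a'$ have different sets of destinations.

If $\delta=2$, take a common destination $b$ and a destination $b'$ of exactly one of them. The pair has a soft link to $(b,b')^1$ or to $(b',b)^1$.

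If $\delta\geq4$, there is no common destination. Let $b^1$ and $b'^1$ be the second and the next-to-last vertices of a shortest path from $a^0$ to $a'^0$. Then $(b,b')^1$ is linked to $(a,a')^0$, and its entries are at distance $\delta-2$.
\end{proof}

Given linear orders $<_0$ and $<_1$ on $\X$, call $(a,a')^k$ \emph{increasing} if $a<_ka'$, and \emph{decreasing} otherwise.

\begin{lemma}\label{lem:orders}
Suppose that no lower pair is connected to its reversal. Then there are linear orders $<_0$ and $<_1$ such that:
\begin{enumerate}
\item Linked pairs are both increasing or both decreasing.
\item The destinations of each $a$ form a $<_1$-interval $[f(a),g(a)]$, and $f,g$ are nondecreasing along $<_0$. Likewise, the origins of each $b$ form a $<_0$-interval $[f^*(b),g^*(b)]$, and $f^*,g^*$ are nondecreasing along $<_1$.
\item Any two increasing pairs that have links are connected, and the same holds for decreasing pairs.
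\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1:} I use the transitive orientation theorem \citep[Chapter 5]{Golumbic}. An \emph{arc} of a graph is an edge with a direction. Two arcs \emph{force} each other if they share their tail and have distinct nonadjacent heads, or share their head and have distinct nonadjacent tails. A transitive orientation that contains an arc contains every arc it forces. The theorem states that a transitive orientation exists if and only if no sequence of forcings leads from an arc to its reversal.

Apply this to the complement $\bar B$ of $B$. Its arcs are the lower pairs, the upper pairs, and the \emph{mixed} arcs. The mixed arcs are the $(a^0,b'^1)$ with $a\gR b'$, together with their reversals. A forcing replaces one endpoint by a neighbor in $B$, so a sequence of forcings alternates between pairs and mixed arcs.

The arc $(a^0,b'^1)$ forces exactly the lower pairs $(a,a')^0$ with $a'\to b'$ and the upper pairs $(b,b')^1$ with $a\to b$. Both kinds exist: take $a'=b'$ and $b=a$. Every pair of the first kind is linked to every pair of the second. So all pairs forced by a given mixed arc are connected. Conversely, the two ends of any link are forced by a common mixed arc.

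If some arc were joined by forcings to its reversal, the same would be true of every arc along the way and of every arc they force. One of these is a lower pair, which would then be connected to its reversal. Hence $\bar B$ has a transitive orientation. Each side of $B$ is a clique of $\bar B$, so the orientation restricts to linear orders $<_0$ and $<_1$. They satisfy part 1, because the two ends of a link are forced by a common arc.

\textbf{Part 2:} By part 1,
\begin{equation}\label{eq:cross}
a\to b,\quad a'\to b',\quad a<_0a',\quad b'<_1b\qquad\Longrightarrow\qquad a\to b'\ \text{ and }\ a'\to b.
\end{equation}
Let $f(a)$ and $g(a)$ be the first and last destinations of $a$, and let $a<_0a'$. If $f(a')<_1f(a)$, then \eqref{eq:cross} gives $a\to f(a')$. If $g(a')<_1g(a)$, it gives $a'\to g(a)$. Both are impossible, so $f$ and $g$ are nondecreasing.

Now let $f(a)<_1b<_1g(a)$ with $b\neq a$. If $a<_0b$, apply \eqref{eq:cross} to $a\to g(a)$ and $b\to b$. If $b<_0a$, apply it to $b\to b$ and $a\to f(a)$. Either way $a\to b$. The argument for origins is symmetric.

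\textbf{Part 3:} Let $(a,a')^0$ be increasing and have a link. It is linked to $(f(a),g(a'))^1$. Otherwise $a\to g(a')$ and $a'\to f(a)$, and by part 2 the treatments $a$ and $a'$ would have the same destinations. Symmetrically, an increasing upper pair $(b,b')^1$ that has a link is linked to $(f^*(b),g^*(b'))^0$. Two such steps lead from $(a,a')^0$ to $(\tilde a,\tilde a')^0$, where
\[
\tilde a=f^*(f(a))\leq_0a,\qquad \tilde a'=g^*(g(a'))\geq_0a'.
\]
Suppose that $\tilde a=a$. Then no treatment before $a$ in $<_0$ has $f(a)$ as a destination, so by part 2 all its destinations precede $f(a)$. No treatment from $a$ onward has a destination that precedes $f(a)$. Since $B$ is connected, $a$ must be first in $<_0$. Likewise, $\tilde a'=a'$ only if $a'$ is last.

Repeating the two steps therefore leads every increasing pair that has a link to the lower pair (first, last). Reversal gives the statement for decreasing pairs.
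\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Suppose that $R$ has no twisted path.

\textbf{Step 1: No lower pair is connected to its reversal.} Otherwise, take a walk along links from the pair to its reversal. By Lemma \ref{lem:soft}, a detour can be inserted so that the walk crosses a soft link. Create a new instrument value for each term of the walk, and place each value that carries a lower pair below its neighbors in the walk. Only consecutive values are comparable, and both ends are minimal. This is a twisted path.

\textbf{Step 2: The intervals.} Lemma \ref{lem:orders} now applies. Identify treatments with their ranks in $<_1$, and set
\[
l_1(x)=f(x),\quad r_1(x)=\max_{a\to x}f(a)=f(g^*(x)),\quad
l_2(x)=\min_{a\to x}g(a)=g(f^*(x)),\quad r_2(x)=g(x).
\]
The intervals are nonempty because $x\to x$. If $x\to y$, then $l_1(x)\leq r_1(y)$ and $l_2(y)\leq r_2(x)$ by definition. Conversely, since $r_1(y)\leq y\leq l_2(y)$, these two inequalities imply $f(x)\leq y\leq g(x)$, that is, $x\to y$. This proves condition 1 of Definition \ref{def:aligned}.

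The functions $l_1,r_2$ are nondecreasing along $<_0$, and $r_1,l_2$ are nondecreasing along $<_1$. So $e(x)$ and $e(y)$ are comparable whenever the two orders agree on $x$ and $y$.

Suppose instead that $x<_0y$ and $y<_1x$. Applying \eqref{eq:cross} to $x\to x$ and $y\to y$ gives $x\to y\to x$. Each of the following four inequalities holds weakly, and when it is strict it has the stated consequence:
\[
\begin{array}{llll}
(\alpha)& l_1(x)<l_1(y): & c=f(x) & \text{satisfies } x\to c\text{ and } y\gR c;\\
(\beta)& r_2(x)<r_2(y): & c=g(y) & \text{satisfies } y\to c\text{ and } x\gR c;\\
(\gamma)& r_1(y)<r_1(x): & a=g^*(x) & \text{satisfies } a\to x\text{ and } a\gR y;\\
(\delta)& l_2(y)<l_2(x): & a=f^*(y) & \text{satisfies } a\to y\text{ and } a\gR x.
\end{array}
\]

\textbf{Step 3: Neither $(\alpha)$ and $(\delta)$, nor $(\beta)$ and $(\gamma)$, can hold together.} In the first case put $(b,b')=(y,x)$, and in the second put $(b,b')=(x,y)$. In both cases the two orders disagree on $b$ and $b'$, and
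\[
b\to b'\to b,\qquad a\to b,\quad a\gR b',\qquad b'\to c,\quad b\gR c.
\]
Place the pairs $(a,b')$, $(b,b')$ and $(b,c)$ on a chain $w_0<w_1<w_2$. Admissibility between $w_0$ and $w_1$ says $u_0\geq u_1$, and between $w_1$ and $w_2$ it says $u_1\geq u_2$. The comparison of $w_0$ with $w_2$ adds nothing, since the switches $a\to b$, $b'\to b$ and $b'\to c$ are all allowed.

The pair $(a,b')^0$ is linked to $(b,b')^1$, and $(b,c)^1$ is linked to $(b,b')^0$. Exactly one of $(b,b')^0$ and $(b,b')^1$ is increasing. Hence $(b,c)^1$ and $(b',a)^0$ are both increasing or both decreasing. Both have links, so by Lemma \ref{lem:orders} a walk along links leads from the first to the second. Attach this walk at $w_2$ as in Step 1, which gives the design
\[
w_0<w_1<w_2>w_3<w_4>\dots>w_n .
\]
It starts with $(a,b')$ and ends with $(b',a)$, so it is a twisted path, a contradiction.

\textbf{Step 4: $R$ is aligned.} By Step 3, the set of strict inequalities is contained in $\{\alpha,\beta\}$, $\{\gamma,\delta\}$, $\{\alpha,\gamma\}$ or $\{\beta,\delta\}$. These cases give, respectively, $e(x)\leq e(y)$, $e(y)\leq e(x)$, $I_2(x)=I_2(y)$ and $I_1(x)=I_1(y)$. This proves condition 2 of Definition \ref{def:aligned}.

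\textbf{Step 5: Without a bypass, $R$ is banded.} If $(\alpha)$ and $(\gamma)$ both hold, then
\[
c=f(x)<f(y)\leq r_1(y)<r_1(x)=f(a).
\]
So $a\gR c$, and $(a,y,c,x)$ is a bypass. If $(\beta)$ and $(\delta)$ both hold, then
\[
g(a)=l_2(y)<l_2(x)\leq g(x)<g(y)=c.
\]
So $a\gR c$, and $(a,x,c,y)$ is a bypass.

Without a bypass, then, all the vectors $e(x)$ are comparable. Renumber the treatments so that $e$ is nondecreasing. The set $\{y:r_1(y)\geq l_1(x)\}$ is a final segment that shrinks as $x$ increases, and $\{y:l_2(y)\leq r_2(x)\}$ is an initial segment that grows. Their intersection is the set of destinations of $x$. Hence $R$ is banded.
\end{proof}

\subsubsection{From a twisted path to stable sets}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
By Proposition \ref{prop:structure}, $R$ has a twisted path. This is the only property of $R$ that the construction uses. After exchanging the labels $0$ and $1$ everywhere if necessary, some $C_h$ is $\leq$.

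Orient the edges of $G$ arbitrarily. Start with one instrument value for each vertex. For each edge $(v,v')$, add a copy of the twisted path in which $w_0$ is identified with $v$ and $w_n$ with $v'$. The identified values are minimal in every copy, so the union of the orders is a partial order. Call this design $\Z_G$.

At the vertex $v$, let $P^\xi$ put probability $\xi_v$ on $a_0^1$ and the rest on $a_0^0$. At the value $w_j$ in the copy for $(v,v')$, let it be supported on $\{a_j^0,a_j^1\}$, with
\begin{equation}\label{eq:Pxi}
P^\xi_{w_j}(\{a_j^1\})=
\begin{cases}\xi_v& \text{if } j<h,\\ 1-\xi_{v'}&\text{if } j\geq h.\end{cases}
\end{equation}
The two definitions agree at $w_0$. They agree at $w_n$ because $a_n^1=a_0^0$.

If $\xi$ is the indicator of a stable set, then $\xi_v\leq1-\xi_{v'}$ on every edge, and $P^\xi$ is generated by a single admissible type. The map is affine, so $P^\xi$ is rationalizable for every $\xi\in\STAB(G)$.

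Conversely, let a random admissible type $t$ rationalize $P^\xi$. In each copy it defines random variables $u_0,\dots,u_n$ with $u_{j-1}\mathrel{C_j}u_j$. For $j\neq h$, the variables $u_{j-1}$ and $u_j$ have equal means by \eqref{eq:Pxi}, so they are almost surely equal. Therefore $u_0\leq u_n$, which says that $t(v)=a_0^1$ implies $t(v')=a_0^0$. The random set $\{v:t(v)=a_0^1\}$ is thus almost surely stable, and its expected indicator is $\xi$.
\end{proof}

\begin{lemma}\label{lem:odd}
If $R$ has a twisted path, then statement 3(a) of Theorem \ref{thm:main} holds, with a first stage that satisfies all independent set inequalities.
\end{lemma}

\begin{proof}
Assume without loss that $k\geq3$. In the construction above, let $G$ be a cycle with $2m+1>k$ vertices, and let $P=P^\xi$ with $\xi\equiv1/2$. A stable set has at most $m$ vertices, so $\xi\notin\STAB(G)$ and $P$ is not rationalizable.

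The distribution at each instrument value depends on one coordinate of $\xi$. Given $k$ instrument values, pick a coordinate on which none of them depends and set it to zero. The resulting vector $\xi'$ is the average of the indicators of two stable sets. So $P^{\xi'}$ is rationalizable and agrees with $P$ at the $k$ values.

All probabilities $P_z(\{x\})$ are $0$ or $1/2$. If $P$ violated an independent set inequality, that set would contain three points of probability $1/2$. No rationalizable first stage could agree with $P$ at the instrument values of these three points, a contradiction.

It remains to embed $\Z_G$ in $\mathbb{R}^3$. I use two standard facts \citep{Trotter}. A partial order embeds in $\mathbb{R}^2$ if its incomparability graph has a transitive orientation. Adding one element to a partial order raises the number of coordinates needed by at most one. Deleting one vertex of $G$ from $\Z_G$ leaves an order whose Hasse diagram is a path. If two of its elements are comparable, both are comparable to every element between them on the path. Position along the path therefore orients the incomparability graph transitively, and the two facts apply.
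\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 2 and 3, and of Corollary \ref{cor:KP}]
Let $R$ be aligned. By Proposition \ref{prop:LP}, the chain inequalities are sharp on every design, and hence so are the independent set inequalities. By Lemma \ref{lem:odd}, $R$ has no twisted path. If it is not banded, it has a bypass by Proposition \ref{prop:structure}, and Lemma \ref{lem:bypass} completes part 2.

If $R$ is not aligned, it has a twisted path. Lemma \ref{lem:odd} gives part 3(a) and the other half of the corollary. For a rational $q\geq1$, the constant vector $1/q$ belongs to $\STAB(G)$ if and only if the fractional chromatic number of $G$ is at most $q$. Deciding the latter is NP-hard \citep{GLS,LY}, so part 3(b) follows from Proposition \ref{prop:stab}.
\end{proof}

\subsection{Proofs for Section \ref{sec:sub}}\label{app:sub}

The next lemma is related to the rationalization of monotone choices by single-crossing preferences in \citet{LQS}.

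\begin{lemma}\label{lem:prefs}
If $R$ is a strict partial order within each component, every admissible type is generated by preferences that satisfy the no-reversal condition of Assumption \ref{as:sub}.
\end{lemma}

\begin{proof}
Treat each connected part of the design separately. On it, the type $t$ takes values in a single component $C$. Rank the treatments outside $C$ last, in an order that does not depend on $z$.

Let $S_z=\{t(z'):z'\leq z\}$. For each pair $x\gR y$ in $C$, place $x$ above $y$ at $z$ if $x\in S_z$, and place $y$ above $x$ otherwise.

These comparisons contain no cycle. Indeed, an element that is $\gR$-maximal among the elements of a cycle would be above both of its neighbors on the cycle or below both.

Nothing is placed above $t(z)$. If $t(z)\gR y$, then $t(z)$ is above $y$ because $t(z)\in S_z$. If $x\gR t(z)$, then $x\notin S_z$ by admissibility, so $t(z)$ is above $x$.

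The comparisons therefore extend to a linear order on $C$ with $t(z)$ first. Since $S_z\subset S_{z'}$ for $z\leq z'$, no comparison is reversed against $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
\textbf{Sufficiency:} An interval order is aligned, with $I_1(x)=[l(x),r(x)]$ and $I_2$ constant. A semiorder is banded: number the treatments by $u$, and note that the destinations of $x$ are $\{y:u(y)\geq u(x)-1\}$. Sufficiency in parts 1 and 2 follows from Lemma \ref{lem:components}, Theorem \ref{thm:main} and Lemma \ref{lem:prefs}.

\textbf{Necessity in part 1:} If $R$ is not an interval order on some component, one of three cases occurs there.

\emph{Case 1: $R$ is not asymmetric on the component.} Then two of its treatments are not adjacent in the undirected graph of allowed switches. The first three vertices of a shortest path between them are treatments $a,d,b$ such that $a\gR b$, $b\gR a$, and $d$ is adjacent to both. Take a design $w_0,\dots,w_n$, with $n=2$ or $n=3$, in which exactly the consecutive values are comparable. Choose $n$ and the directions so that the type equal to $a$ at $w_0$, to $b$ at $w_n$, and to $d$ in between is admissible.

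The first stage concentrated on this type satisfies \eqref{eq:chain}. Under Assumption \ref{as:sub}, a unit ranks $a$ and $b$ in the same way at any two comparable values, and hence at $w_0$ and $w_n$. So it cannot choose $a$ at one and $b$ at the other.

\emph{Case 2: $R$ is asymmetric but not transitive on the component.} Take $a\gR b\gR c$ with $a\to c$. By asymmetry the three treatments are distinct, $b\to a$, and $c\to b$. On $z_1<z_2<z_3$, take the uniform distributions on $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$. A unit that takes $b$ at $z_1$ must take $a$ at $z_2$. At $z_3$ it can take neither $b$ nor $c$, so this first stage is not rationalizable.

\emph{Case 3: there are four treatments whose only relations are $a\gR b$ and $c\gR d$.} On $z_1<z_2<z_3$, take the uniform distributions on $\{a,c\}$, $\{b,c\}$ and $\{b,d\}$. A unit that takes $a$ at $z_1$ must take $c$ at $z_2$. At $z_3$ it can take neither $b$ nor $d$, so this first stage is not rationalizable.

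In Cases 2 and 3, each pair of instrument values is rationalized by two equally likely switches:
\[
\begin{array}{l|ccc}
 &(z_1,z_2)&(z_2,z_3)&(z_1,z_3)\\\hline
\text{Case 2}& a\to c,\ b\to a& a\to c,\ c\to b& a\to c,\ b\to b\\
\text{Case 3}& a\to c,\ c\to b& b\to d,\ c\to b& a\to d,\ c\to b
\end{array}
\]
In neither case are there treatments $x_1\gR x_2\gR x_3$ with each $x_j$ in the support of $P_{z_j}$. Every chain inequality thus has at most two nonzero terms, and it holds. Since Assumption \ref{as:sub} implies Assumption \ref{as:model}, the chain inequalities are not sharp under either.

\textbf{Necessity in part 2:} If the generalized FOSD inequalities characterize the model, so do the chain inequalities, and $R$ is an interval order within each component. If it is not a semiorder on some component, that component contains a chain $a\gR b\gR c$ and an unrelated $d$. This is a bypass, and Lemma \ref{lem:bypass} applies.

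\textbf{Part 3:} For asymmetric $R$, Case 1 cannot occur. All the remaining counterexamples use the design $z_1<z_2<z_3$ and are not rationalizable. By Theorem \ref{thm:main}, an aligned $R$ must therefore be an interval order, and a banded $R$ must be a semiorder. The converses were shown above.
\end{proof}

\subsection{Proofs for Section \ref{sec:excl}}\label{app:excl}

\begin{proof}[Proof of Proposition \ref{prop:excl}]
Two instrument values $z$ and $z'$ pass the test exactly when the distributions of $(X,Y)$ at those values have a coupling in which $Y=Y'$ whenever $X=X'$, and in which $X\to X'$ if $z<z'$. Label two points of the outcome space $0$ and $1$.

\textbf{Part 1:} Suppose that $\to$ is a partial order and that the test is passed on $z_1<\dots<z_K$. Glue the couplings for consecutive values into a Markov chain $(X_k,Y_k)_{k\leq K}$. By transitivity, the type $z_k\mapsto X_k$ is admissible. By antisymmetry, each treatment is taken on a set of consecutive values, so the outcome is constant on that set. Use this constant as the potential outcome of the treatment, and give outcome $0$ to treatments that are never taken. Drawing $Z$ independently reproduces the data.

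If $\to$ is not a partial order, there are $a\to b\to c$ with $a\neq b\neq c$ and with either $a=c$ or $a\gR c$. On $z_1<z_2<z_3$, let $(X,Y)$ be uniform on
\[
\{(a,0),(b,0)\},\qquad\{(b,0),(b,1)\},\qquad\{(b,0),(c,1)\}.
\]
For consecutive values, let the units at $(b,0)$ stay and the others switch. For $(z_1,z_3)$, use the switches $a\to b$ and $b\to c$. So the test is passed. But a unit with $Y_i(b)=1$ must be at $(a,0)$ under $z_1$ and at $(c,1)$ under $z_3$. This violates exclusion if $a=c$, and admissibility if $a\gR c$.

\textbf{Part 2:} Let $a\to b$ with $a\neq b$. At the values $00$, $10$, $01$ and $11$, let $(X,Y)$ be uniform on
\[
\{(a,0),(a,1)\},\quad\{(a,0),(b,0)\},\quad\{(a,0),(b,1)\},\quad\{(b,0),(b,1)\}.
\]
For comparable values, let the units at a common support point stay and the others switch from $a$ to $b$. For $10$ and $01$, let every unit change treatment. So the test is passed. But a unit with $Y_i(a)=1$ must take $b$ at both $10$ and $01$, with different outcomes.
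\end{proof}

\section{Examples of the three classes}\label{app:examples}

\textbf{Banded relations:} Besides ordered monotonicity, this class contains every restriction of the form $x-j\leq y\leq x+k$ on a switch from dose $x$ to dose $y$, where $j,k\geq0$. It also contains two relaxations of encouragement in \citet[Appendix C]{Miranda}. In his sports example, two activities are promoted relative to three others. This is a semiorder, with $u=2$ on the former and $u=0$ on the latter. In his college example, degrees are promoted relative to part-time jobs and nothing is assumed about full-time jobs. This is a semiorder, with $u=2$, $0$ and $1$ respectively. For both examples his inequalities remain sharp for the first stage on every design.

\medskip
\noindent\textbf{Aligned relations that are not banded:} Three strictly ranked discount tiers and one unrestricted option form an interval order that is not a semiorder. Some aligned relations need both intervals. Extend the ladder of the introduction by programs $4$ and $5$. Suppose that units in these programs cannot leave for $d$, and that program $5$ can be entered only from program $4$. This relation is aligned, with
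\[
e(j)=(j,j,0,0)\ \text{ for } j\leq3,\qquad e(d)=(1,3,0,0),\qquad e(4)=(4,4,0,1),\qquad e(5)=(5,5,1,1).
\]
It is not asymmetric, and it is not banded because $(3,2,1,d)$ is a bypass.

\medskip
\noindent\textbf{Relations that are not aligned:} Suppose that a discount promotes one compact car relative to another and one truck relative to another, and that nothing is assumed across the two segments. This relation is not an interval order. Neither is the cycle $x_1\gR x_2\gR x_3\gR x_1$, which \citet{Miranda} interprets as encouraging experimentation. Both are asymmetric, so by Theorem \ref{thm:sub} they are not aligned. In particular, three treatments are enough to make sharp falsification NP-hard.

\end{document}
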